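\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb}

\newcommand{\LDA}{\mathsf{LDA}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Cxt}{\mathit{Cxt}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\E}[1]{\mathtt{E}_{#1}}
\newcommand{\I}[1]{\mathtt{I}_{#1}}
\newcommand{\Ip}[1]{\widehat{\mathtt{I}}_{#1}}
\newcommand{\R}[1]{\mathcal{R}_{#1}}
\newcommand{\St}{\mathbf{B}}
\newcommand{\Full}{\mathbf{F}}
\newcommand{\Con}{\mathbf{C}}
\newcommand{\ev}[1]{\|#1\|}
\newcommand{\Sig}[1]{\boldsymbol{\Sigma}^1_{#1}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lab}{\mathrm{lab}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}{\hspace*{\fill}$\blacksquare$\medskip}

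\begin{document}

\title{How Far Is Implicit Belief from Explicit Belief?\\
Borel and Projective Events in Maximal Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lorini's semantics for epistemic logic, implicit beliefs are defined from belief bases. We ask which statements about implicit belief can be paraphrased by countable Boolean combinations of statements about facts and explicit beliefs. We answer the question for maximal contexts, which contain all multi-agent belief bases, finite or infinite, that satisfy a given common-ground formula, with or without the consistency requirement. There, the truth set of a formula is closed, $F_\sigma$ or $\Sig{j}$ exactly when the formula is equivalent to one of level $1$, $2$ or $j+2$, respectively, in the modal alternation hierarchy. A truth set is either a finite Boolean combination of $F_\sigma$ sets or not Borel at all. If ZFC is consistent, it proves that a formula has a probability under every Borel prior exactly when the formula is equivalent to a Boolean combination of formulas of level $3$. When the common ground is trivial, every level occurs, membership in each fixed level is PSPACE-complete, and a single decidable belief base yields implicit beliefs as complex as true second-order arithmetic.
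\end{abstract}

\section{Introduction}

Since Levesque \cite{Levesque}, epistemic logic has distinguished what an agent \emph{explicitly} believes from what she \emph{implicitly} believes. Lorini's Logic of Doxastic Attitudes $\LDA$ \cite{Lorini18} takes the first notion as basic. A state lists the true atoms and the belief base of each agent. An agent implicitly believes a formula if it holds at all states of the \emph{context} that satisfy her belief base.

The context represents the common ground. In the running example of \cite{Lorini18} it consists of all states that satisfy a given formula. If that formula is trivial, one obtains the universal context, proposed in \cite{Lorini19} as a simple qualitative counterpart of the universal type space of game theory. We call these contexts, and their largest consistent parts, \emph{maximal}. They include states with infinite belief bases, and they impose no introspection.

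Once the context is fixed, facts and explicit beliefs determine all implicit beliefs. Our question is whether this determination is also a reduction:
\begin{quote}
\emph{Which statements about implicit belief can be paraphrased, possibly with countable conjunctions and disjunctions, in terms of facts and explicit beliefs?}
\end{quote}
The question is particular to this semantics. In a Kripke model the accessibility relations are additional data, so there is nothing to reduce them to. Here the states form a Cantor space whose coordinates are the facts and the explicit beliefs. A statement can be paraphrased by a \emph{set} of explicit-level formulas, and so can itself be stored in a belief base, exactly when its truth set is closed. It has a countable paraphrase exactly when its truth set is Borel. The answer also matters if one puts a prior on the context, since the prior gives a probability to a formula only if its truth set is measurable.

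We obtain the following answers.
\begin{itemize}
\item In every maximal context, the successive levels of alternation of implicit belief and its dual correspond exactly to the classes closed, $F_\sigma$, $\Sig1$, $\Sig2$, and so on. The correspondence holds formula by formula, in both directions, and extends to finite differences (Theorem~\ref{main}).
\item There is a gap. A formula has a countable paraphrase if and only if it is equivalent to a Boolean combination of formulas of level $2$ (Theorem~\ref{gap}). With trivial common ground, already $\I1\neg\I2\neg\I1 p$ has none.
\item The classification is decidable. With trivial common ground, each fixed level is PSPACE-complete to recognize, and so is being Borel (Theorem~\ref{complexity}).
\item If ZFC is consistent, it proves measurability under all Borel priors exactly for the formulas equivalent to Boolean combinations of formulas of level $3$ (Corollary~\ref{zfc}).
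\item With trivial common ground, the formulas true at one computable state encode true second-order arithmetic (Theorem~\ref{arith}).
\end{itemize}
Individual formulas of high complexity are easy to find. The main work is to show that \emph{every} formula is as complex as its best syntactic form suggests. For this we introduce weighted linear orders, called ladders, which also give the decision procedure.

Sections~\ref{sec:lang} and~\ref{sec:sem} set up the language and the semantics. Section~\ref{sec:ladders} develops ladders, and Section~\ref{sec:equiv} uses them to match the two hierarchies. Section~\ref{sec:dec} treats the decision problem, and Section~\ref{sec:prob} probability and arithmetic. Earlier work is discussed in Section~\ref{sec:rel}.

\section{A Language and Its Alternation Hierarchy}\label{sec:lang}

Fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\dots,n\}$ of agents, with $n\geq1$. The explicit language $\lang^0$ and the full language $\lang$ of \cite{Lorini18} are given by
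\[
\alpha ::= p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\E i\alpha,
\qquad\qquad
\phi ::= \alpha\mid\neg\phi\mid\phi\wedge\phi\mid\I i\phi .
\]
Here $\E i$ stands for explicit belief and $\I i$ for implicit belief. We use the usual Boolean abbreviations and write $\Ip i$ for $\neg\I i\neg$. A formula $p$ or $\E i\alpha$ is called \emph{basic}. The \emph{depth} of a formula is the nesting depth of the operators $\I i$ in it.

\begin{definition}[Levels]
For $k\geq0$, the fragment $\lang^{k+1}$ is the least set that contains the formulas of $\lang^k$ and their negations and is closed under $\wedge$, $\vee$ and all $\Ip i$. Members of $\lang^k$ are said to have level $k$.
\end{definition}

For instance, $\Ip1\Ip2\Ip1p$ has level $1$, $\Ip1\I2\I1p$ has level $2$, and $\Ip1\I2\Ip1p$ has level $3$. A formula of depth $d$ is equivalent to a Boolean combination of formulas of level $d$. Boolean combinations are finite unless we say otherwise. We stratify them by
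\[
D_1(\lang^k)=\lang^k,\qquad
D_{r+1}(\lang^k)=\{\phi\wedge\neg\psi:\phi\in\lang^k,\ \psi\in D_r(\lang^k)\}.
\]

\section{Formal Semantics}\label{sec:sem}

We first recall the belief base semantics and give it a topology. We then introduce the classes of sets used to measure formulas, and a finite abstraction of states.

\subsection{Maximal contexts}

\begin{definition}[States and satisfaction \cite{Lorini18}]
A multi-agent belief base, or \emph{state}, is a tuple $B=(B_1,\dots,B_n,V)$ with $B_i\subseteq\lang^0$ and $V\subseteq\Atm$. We put $B\models p$ iff $p\in V$, and $B\models\E i\alpha$ iff $\alpha\in B_i$. We write $B\R iB'$, or $B'\in\R i(B)$, if $B'$ satisfies every member of $B_i$. For a set $\Cxt$ of states,
\begin{align*}
(B,\Cxt)\models\alpha&\iff B\models\alpha,\\
(B,\Cxt)\models\I i\phi&\iff (B',\Cxt)\models\phi\text{ for all }B'\in\R i(B)\cap\Cxt .
\end{align*}
Boolean connectives are classical throughout.
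\end{definition}

Call a set $X$ of states \emph{serial} if $\R i(B)\cap X\neq\emptyset$ for all $B\in X$ and all $i$. A union of serial sets is serial.

\begin{definition}[Maximal context]
For $\gamma\in\lang^0$, let $\Full_\gamma$ be the set of all states satisfying $\gamma$, and let $\Con_\gamma$ be its largest serial subset. A \emph{maximal context} is a set of either form.
\end{definition}

The contexts $\Full_\gamma$ are those of \cite[Example~1]{Lorini18} and \cite{Lorini19}. Passing to $\Con_\gamma$ enforces the consistency requirement of $\LDA$. By maximality:
\begin{equation}\label{absorb}
\text{if }B\models\gamma\text{ and }\R i(B)\cap\Con_\gamma\neq\emptyset\text{ for all }i,\text{ then }B\in\Con_\gamma .
\end{equation}
From now on, $U$ is a maximal context with common ground $\gamma$. The \emph{event} defined by $\phi$ is its truth set
\[
\ev\phi=\{B\in U:(B,U)\models\phi\}.
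\]
Two formulas are \emph{equivalent} if they define the same event.

A state is the same thing as an assignment of truth values to the basic formulas. So the set $\St$ of all states is a Cantor space, and its clopen sets are the sets $\Full_\alpha$. Each $\R i$ is closed in $\St\times\St$, since its complement is $\bigcup_\alpha\Full_{\E i\alpha}\times\Full_{\neg\alpha}$.

The set $\Con_\gamma$ is closed as well. Indeed, let $X$ be serial. By compactness, the states with an $\R i$-successor in the closure $\overline X$ form a closed set. This set includes $X$, so $\overline X$ is serial. Thus $U$ is always compact.

\subsection{Classes of events}

By a \emph{space} we mean a topological space homeomorphic to a closed subset of $2^\omega$. We consider the following classes of subsets of spaces:
\[
\Gamma_0=\text{clopen},\qquad\Gamma_1=\text{closed},\qquad\Gamma_2=F_\sigma,\qquad\Gamma_{j+2}=\Sig j\quad(j\geq1).
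\]
Recall that $F_\sigma$ sets are countable unions of closed sets, $\Sig1$ (analytic) sets are projections of Borel sets, and $\Sig{j+1}$ sets are projections of complements of $\Sig j$ sets.

The classes $D_r(\Gamma_k)$ are defined like $D_r(\lang^k)$, using set difference. Equivalently, a $D_r(\Gamma_k)$ set consists of the points that lie in an odd number of the terms of a sequence $A_1\supseteq\dots\supseteq A_r$ of $\Gamma_k$ sets. A set $X\subseteq U$ is \emph{hard} for a class if every set of that class, in any space $K$, equals $f^{-1}(X)$ for some continuous $f:K\to U$. It is \emph{complete} if it also belongs to the class.

We use three standard facts \cite{Kechris}.
\begin{itemize}
\item[(P1)] $\Gamma_k$ is closed under finite unions, finite intersections and continuous preimages. For $k\geq1$ it is closed under continuous images between spaces. The class $\Gamma_{k+1}$ contains the $\Gamma_k$ sets and their complements.
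\item[(P2)] For $k,r\geq1$, the $D_r(\Gamma_k)$ subsets of $2^\omega$ are not closed under complement.
\item[(P3)] If $A\subseteq K$ is in $\Gamma_{k+1}$, there are a closed $Y\subseteq K\times2^\omega$ projecting onto $K$ and a $\Gamma_k$ set $Q\subseteq K\times2^\omega$ such that $A$ is the projection of $Y\setminus Q$.
\end{itemize}
Fact (P2) follows by diagonalization, because $\Gamma_k$, and hence $D_r(\Gamma_k)$, has a universal set. For (P3) with $k\geq2$, one can take $Y=K\times2^\omega$. For $k=0$, take $Y=(A\times\{0^\omega\})\cup(K\times\{1^\omega\})$ and let $Q$ say that the second coordinate begins with $1$. For $k=1$, write $A=\bigcup_mA_m$ with $A_m$ closed, and take $Q=K\times\{0^\omega\}$ and $Y=Q\cup\bigcup_m(A_m\times\{0^m1^\omega\})$.

One half of our classification is immediate.

\begin{proposition}\label{upper}
If $\phi\in\lang^k$, then $\ev\phi\in\Gamma_k$.
\end{proposition}
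\begin{proof}
Formulas of $\lang^0$ define clopen sets. The event $\ev{\Ip i\psi}$ is the projection of $\R i\cap(U\times\ev\psi)$, and $\R i$ is closed. The claim follows by induction from (P1).
\end{proof}

\subsection{Labels and types}

Fix a finite set $\Phi\subseteq\lang^0$ that contains $\gamma$ and is closed under subformulas. In particular, $\E i\alpha\in\Phi$ implies $\alpha\in\Phi$. The \emph{label} of a state $B$ is $\lab(B)=\{\alpha\in\Phi:B\models\alpha\}$. For a label $\ell$, put $\ell^i=\{\alpha:\E i\alpha\in\ell\}$.

The next lemma says that closed sets of alternatives can be prescribed continuously. For $G\subseteq K\times U$, we write $G(x)$ for the section $\{B:(x,B)\in G\}$.

\begin{lemma}\label{realize}
Let $\ell$ be the label of a state in $U$, let $K$ be a space, and let $G_1,\dots,G_n\subseteq K\times U$ be closed. Suppose that all members of each $G_i(x)$ satisfy $\ell^i$. If $U=\Con_\gamma$, suppose also that each $G_i(x)$ is nonempty. Then there is a continuous $f:K\to U$ with $\lab(f(x))=\ell$ and $\R i(f(x))=G_i(x)$ for all $x$ and $i$.
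\end{lemma}
\begin{proof}
Fix $i$. The complement of $G_i$ in $K\times\St$ is open, so it has the form $\bigcup_{m\in\mathbb N}(C_m\times\Full_{\alpha_m})$ with each $C_m$ clopen. By prefixing double negations to $\neg\alpha_m$, choose formulas $\beta_m\notin\Phi$ of strictly increasing length such that $\beta_m$ is true at the same states as $\neg\alpha_m$. Put
\[
B_i(x)=\ell^i\cup\{\beta_m:x\in C_m\},\qquad f(x)=(B_1(x),\dots,B_n(x),\ell\cap\Atm).
\]
Each basic formula holds at $f(x)$ for a clopen set of $x$, so $f$ is continuous. The state $f(x)$ agrees with $\ell$ on the basic formulas in $\Phi$. Hence it has label $\ell$, and in particular it satisfies $\gamma$.

A state satisfies all $\beta_m$ with $x\in C_m$ iff it lies in $G_i(x)$, and then it also satisfies $\ell^i$. So $\R i(f(x))=G_i(x)$. Finally $f(x)\in U$, by \eqref{absorb} when $U=\Con_\gamma$.
\end{proof}

\begin{definition}[Types]
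For $B\in U$, let $\tp_0(B)=\lab(B)$ and
\[
\tp_{d+1}(B)=(\lab(B),S_1,\dots,S_n),\quad\text{where }S_i=\{\tp_d(B'):B'\in\R i(B)\cap U\}.
\]
Let $T_d$ be the finite set $\{\tp_d(B):B\in U\}$. We write $\lab(t)$ for the label of a type $t$ and $t[i]$ for its component $S_i$.
\end{definition}

A \emph{$\Phi$-formula} is built from members of $\Phi$ by $\neg$, $\wedge$ and the $\I i$. If $\phi$ is a $\Phi$-formula of depth at most $d$, its truth value at $B$ can be read off $\tp_d(B)$, and we write $t\models\phi$ accordingly.

Apply Lemma~\ref{realize} to a one-point space and finite sets of representatives. It gives the right-to-left direction of the following description; the other direction is clear.
\begin{itemize}
\item[(T)] $(\ell,S_1,\dots,S_n)\in T_{d+1}$ iff $\ell\in T_0$ and, for every $i$: $S_i\subseteq T_d$, $\ell^i\subseteq\lab(u)$ for all $u\in S_i$, and $S_i\neq\emptyset$ if $U=\Con_\gamma$.
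\end{itemize}

The logic $\LDA$ consists of KD for each $\I i$ and the axioms $\E i\alpha\to\I i\alpha$. It is sound and complete for the \emph{consistent} pairs $(B,\Cxt)$, those in which every member of $\Cxt\cup\{B\}$ has an $\R i$-successor in $\Cxt$ for each $i$. Its satisfiability problem is PSPACE-complete \cite[Theorems 6 and 10]{Lorini18}. The following variant of \cite[Theorem~13]{Lorini19} shows that equivalence in $\Con_\top$ is provable equivalence in $\LDA$.

\begin{proposition}\label{lda}
A formula is $\LDA$-consistent iff it defines a nonempty event in $\Con_\top$.
\end{proposition}
\begin{proof}
Every pair $(B,\Con_\top)$ with $B\in\Con_\top$ is consistent. Conversely, let $(B,\Cxt)$ be consistent. Then $\Cxt\cup\{B\}$ is serial, so it is included in $\Con_\top$ and its labels belong to $T_0$. By (T) and induction on $d$, the types of its members computed relative to $\Cxt$ belong to $T_d$. Since $\Phi$ and $d$ are arbitrary, every formula true at $(B,\Cxt)$ is true somewhere in $\Con_\top$.
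\end{proof}

We compare types by the nested simulation preorders of Groote and Vaandrager \cite{GV}.

\begin{definition}[Nested simulation]
For $s,t\in T_d$, let $s\leq_0t$ iff $\lab(s)=\lab(t)$. For $m\geq1$, let $s\leq_mt$ iff $t\leq_{m-1}s$ and, in case $d>0$, the following \emph{forth condition} holds: for all $i$ and $u\in s[i]$ there is $v\in t[i]$ with $u\leq_mv$.
\end{definition}

By induction on $d$ and $m$, each $\leq_m$ is a preorder, and $s\leq_{m+1}t$ implies both $s\leq_mt$ and $t\leq_ms$. The first item below is the usual construction of characteristic formulas (cf.\ \cite{GV,AI}).

\begin{lemma}\label{types}
Let $m\geq0$.
\begin{itemize}
\item[(a)] If $W\subseteq T_d$ is upward closed under $\leq_m$, then $\{B\in U:\tp_d(B)\in W\}$ is defined by a formula of $\lang^m$.
\item[(b)] If $s\leq_mt$ and $t\leq_ms$, then $s$ and $t$ have a common $\leq_{m+1}$-upper bound in $T_d$.
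\end{itemize}
\end{lemma}
\begin{proof}
(a) It suffices to find $\theta_{s,m}\in\lang^m$ that is true at $B$ iff $s\leq_m\tp_d(B)$. Let $\theta_{s,0}$ be the conjunction of the members of $\lab(s)$ and the negations of the other members of $\Phi$. For $m\geq1$, put
\[
\theta_{s,m}=\bigwedge_{t\in T_d,\ t\not\leq_{m-1}s}\neg\theta_{t,m-1}\ \wedge\ \bigwedge_i\bigwedge_{u\in s[i]}\Ip i\theta_{u,m},
\]
omitting the second part if $d=0$. By induction, the first part says that $\tp_d(B)\leq_{m-1}s$, and the second is the forth condition.

(b) If $d=0$, then $s=t$. Otherwise let $v$ have the common label of $s$ and $t$, and let $v[i]=s[i]\cup t[i]$. By (T), $v\in T_d$. Since $s[i]\subseteq v[i]$, the relation $v\leq_js$ implies $s\leq_{j+1}v$.

We show $v\leq_js$ by induction on $j\leq m$. This is clear for $j=0$. For $j\geq1$, the induction hypothesis gives $s\leq_jv$, hence $s\leq_{j-1}v$, and the forth condition follows from $t\leq_js$. Thus $s\leq_{m+1}v$, and $t\leq_{m+1}v$ by symmetry.
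\end{proof}

\section{Ladders}\label{sec:ladders}

Fix $k\geq1$. Suppose that $s\leq_kt$ and that $A\subseteq K$ is in $\Gamma_k$. We want a continuous family of states that has type $t$ on $A$ and type $s$ elsewhere. To build it by Lemma~\ref{realize}, we need families of alternatives, and these may have to switch between more than two types, according to sets of several complexities. Ladders describe a class of switching patterns that is preserved when we pass to alternatives.

\paragraph{Ladders and their derivatives}

\begin{definition}[Ladder]
A \emph{ladder} is a nonempty finite linear order $P$ in which each \emph{step}, that is, each pair of consecutive points, has a weight in $\{1,\dots,k\}$. For $m\geq0$, we write $a\preceq_mb$ if $b$ can be reached from $a$ by moving forward along steps of weight $\geq m$ and backward along steps of weight $>m$.
\end{definition}

Each $\preceq_m$ is a preorder, $\preceq_0$ relates all points, and $a\preceq_{m+1}b$ implies both $a\preceq_mb$ and $b\preceq_ma$.

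For a point $e\in P$ and $1\leq g\leq k$, let
\[
J_g=\{a\in P:e\preceq_ga\}.
\]
This is an interval that contains $e$, and all its steps have weight $\geq g$. The first point of $J_k$ is $e$.

\begin{definition}[Derivative]
The ladder $P^e$ consists of copies of $J_k,J_{k-1},\dots,J_1$, in this order. The copy of $a\in J_g$ is written $(g,a)$. Steps within a copy keep their weights. For $g<k$, the step that enters the copy of $J_g$ has weight $g$.
\end{definition}

\begin{example}
Let $k=3$, let $P$ be $0\xrightarrow{3}1$, and let $e=1$. Then $J_3=\{1\}$ and $J_2=J_1=\{0,1\}$, so $P^e$ is
\[
(3,1)\xrightarrow{2}(2,0)\xrightarrow{3}(2,1)\xrightarrow{1}(1,0)\xrightarrow{3}(1,1).
\]
\end{example}

The first point of $P^e$ is $(k,e)$. The least weight between points of distinct copies $g$ and $g'$ is $\min(g,g')$. Consequently,
\begin{equation}\label{order}
(g,a)\preceq_m(g',a')\iff
\begin{cases}
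g'\geq m&\text{if }m<g,\\
g'=g\text{ and }a\preceq_ma'&\text{if }m\geq g.
\end{cases}
\end{equation}

We say that a ladder has \emph{width at most $w$} if, for every $m$, every interval whose steps all have weight $\geq m$ has at most $w$ steps of weight $m$.

\begin{lemma}\label{comb}
Let $P$ be a ladder and $e\in P$.
\begin{itemize}
\item[(a)] If $(g,a)\in P^e$, $m\geq1$ and $a\preceq_mb$, then $(g,a)\preceq_m(g',b)$ for some $(g',b)\in P^e$.
\item[(b)] If $P$ has width at most $w$, then $P$ has at most $(w+1)^k$ points and $P^e$ has width at most $w+1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $g'=\min(g,m)$. Then $e\preceq_{g'}a\preceq_{g'}b$, so $(g',b)\in P^e$. Now apply \eqref{order}.

(b) An interval with weights $\geq m$ splits into at most $w+1$ intervals with weights $\geq m+1$. Doing this for $m=1,\dots,k$ splits $P$ into at most $(w+1)^k$ points.

Now take an interval of $P^e$ with weights $\geq m$. It contains no step that enters a copy $g<m$. So it lies within a single copy, or within the copies $k,\dots,m$. In the first case it has at most $w$ steps of weight $m$. In the second case, each of its steps of weight $m$ lies in the copy of $J_m$ or enters that copy, so there are at most $w+1$.
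\end{proof}

\paragraph{Maps from a ladder to types}

A map $t:P\to T_d$ is \emph{monotone} if $a\preceq_mb$ implies $t(a)\leq_mt(b)$ for all $m\geq0$. By the basic properties of $\leq_m$, it is enough that $t(a)\leq_mt(b)$ for each step from $a$ to $b$, where $m$ is the weight of that step. All values of a monotone map have the same label.

The next lemma extends any one alternative to a monotone choice of alternatives along the derivative.

\begin{lemma}\label{descend}
Let $t:P\to T_{d+1}$ be monotone, $e\in P$ and $u\in t(e)[i]$. There is a monotone $t':P^e\to T_d$ such that $t'(k,e)=u$ and $t'(g,a)\in t(a)[i]$ for all $(g,a)\in P^e$.
\end{lemma}
\begin{proof}
Consider a step of $P^e$ from $(g,a)$ to $(g',a')$, of weight $m$. We claim that $a\preceq_ma'$ in $P$. This is clear if $g=g'$. Otherwise $g=m+1$ and $g'=m$. Then $e\preceq_{m+1}a$ and $e\preceq_ma'$, so $a\preceq_me\preceq_ma'$.

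Thus $t(a)\leq_mt(a')$. By the forth condition, every member of $t(a)[i]$ is $\leq_m$ some member of $t(a')[i]$. So we can start with the value $u$ at $(k,e)$ and choose the remaining values one step at a time.
\end{proof}

\paragraph{Maps from a space to a ladder}

A map $h:K\to P$ on a space $K$ is \emph{admissible} if
\[
\{x\in K:a\preceq_mh(x)\}\in\Gamma_m\qquad\text{for all }a\in P\text{ and }1\leq m\leq k.
\]
Admissible maps also pass to the derivative, once the space is extended by witnesses.

\begin{lemma}\label{lift}
Let $h:K\to P$ be admissible and $e\in P$. There are a space $Z$, a continuous $\pi:Z\to K$ and an admissible $h':Z\to P^e$ such that:
\begin{itemize}
\item[(a)] the second coordinate of $h'(z)$ is $h(\pi(z))$, for all $z\in Z$;
\item[(b)] whenever $h(x)=e$, there is $z$ with $\pi(z)=x$ and $h'(z)=(k,e)$.
\end{itemize}
\end{lemma}
\begin{proof}
The set $A_g=h^{-1}(J_g)$ is in $\Gamma_g$. For $2\leq g\leq k$, use (P3) to write $A_g$ as the projection of $Y_g\setminus Q_g$, with $Y_g$ closed and $Q_g\in\Gamma_{g-1}$. Let
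\[
Z=\{(x,y_2,\dots,y_k):x\in A_1\text{ and }(x,y_g)\in Y_g\text{ for }2\leq g\leq k\},
\]
and let $\pi$ be the first projection. Since $A_1$ is closed, $Z$ is a space. For $1\leq g\leq k$, put
\[
N_g=\{(x,y_2,\dots,y_k)\in Z:(x,y_j)\notin Q_j\text{ for }2\leq j\leq g\},
\]
and put $N_{k+1}=\emptyset$. Then $Z=N_1\supseteq\dots\supseteq N_{k+1}$. By (P1), $Z\setminus N_g\in\Gamma_{g-1}$, and hence $N_g\in\Gamma_g$.

For $z\in N_g\setminus N_{g+1}$, define $h'(z)=(g,h(\pi(z)))$. This is a point of $P^e$, because $\pi(N_g)\subseteq A_g$. Item (a) holds by definition. If $h(x)=e$, then $x$ belongs to every $A_g$, so some point of $N_k$ lies over $x$. This gives (b).

It remains to check admissibility. Let $(g,a)\in P^e$ and $1\leq m\leq k$. If $m<g$, then by \eqref{order} the set $\{z:(g,a)\preceq_mh'(z)\}$ is $N_m$, which is in $\Gamma_m$. If $m\geq g$, this set is
\[
N_g\ \cap\ (Z\setminus N_{g+1})\ \cap\ \{z:a\preceq_mh(\pi(z))\}.
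\]
The first two sets are in $\Gamma_g\subseteq\Gamma_m$, and the third is in $\Gamma_m$.
\end{proof}

We can now combine the two kinds of maps. This is the central step of the paper.

\begin{lemma}[Switching]\label{switch}
If $h:K\to P$ is admissible and $t:P\to T_d$ is monotone, then there is a continuous $f:K\to U$ with $\tp_d(f(x))=t(h(x))$ for all $x\in K$.
\end{lemma}
\begin{proof}
We argue by induction on $d$, for all spaces and ladders at once. Let $\ell$ be the common label of the values of $t$. For $d=0$, a constant map to a state with label $\ell$ will do.

Let $t$ take values in $T_{d+1}$, and fix an agent $i$. For each $e\in P$ and $u\in t(e)[i]$, take $t'$ from Lemma~\ref{descend} and $Z,\pi,h'$ from Lemma~\ref{lift}. The induction hypothesis gives a continuous $f':Z\to U$ with $\tp_d\circ f'=t'\circ h'$. The set
\[
G^{e,u}=\{(\pi(z),f'(z)):z\in Z\}\subseteq K\times U
\]
is compact. Every member of $G^{e,u}(x)$ has a type of the form $t'(g,h(x))$, which belongs to $t(h(x))[i]$. If $h(x)=e$, then some member of $G^{e,u}(x)$ has type $t'(k,e)=u$.

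Let $G_i$ be the union of the finitely many sets $G^{e,u}$. It is closed, and
\[
\{\tp_d(B):B\in G_i(x)\}=t(h(x))[i]\qquad\text{for all }x\in K.
\]
By (T), the label $\ell$ and the sets $G_1,\dots,G_n$ satisfy the hypotheses of Lemma~\ref{realize}. The resulting map $f$ satisfies $\tp_{d+1}(f(x))=t(h(x))$.
\end{proof}

\section{Equivalences between hierarchies}\label{sec:equiv}

In this section $\phi$ is an arbitrary formula, $d$ is its depth, and $\Phi$ consists of the subformulas of $\phi$ and $\gamma$ that lie in $\lang^0$.

\paragraph{Equivalence between levels and classes}

An \emph{alternating $k$-chain of length $r$} is a sequence $t_0\leq_k\dots\leq_kt_r$ in $T_d$ such that $t_j\models\phi$ iff $j$ is even. Such chains are the only obstacle to definability, both for formulas and for sets.

\begin{theorem}\label{main}
Let $U$ be a maximal context, $\phi\in\lang$ and $k,r\geq1$. The following are equivalent:
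\begin{itemize}
\item[(a)] $\ev\phi\in D_r(\Gamma_k)$;
\item[(b)] $\phi$ is equivalent in $U$ to a formula of $D_r(\lang^k)$;
\item[(c)] there is no alternating $k$-chain of length $r$.
\end{itemize}
If they fail, then $\ev{\neg\phi}$ is $D_r(\Gamma_k)$-hard. In particular, $\ev\phi\in\Gamma_k$ iff $\phi$ is equivalent in $U$ to a formula of level $k$.
\end{theorem}
\begin{proof}
Proposition~\ref{upper} shows that (b) implies (a).

Assume (c). Put $W_0=T_d$. For $1\leq j\leq r+1$, let $W_j$ be the set of types that are $\leq_k$-above the last member of some alternating $k$-chain of length $j-1$. These sets decrease, they are upward closed under $\leq_k$, and $W_{r+1}=\emptyset$. A type in $W_j\setminus W_{j+1}$ satisfies $\phi$ iff $j$ is odd, since otherwise it would end an alternating chain of length $j$. By Lemma~\ref{types}(a), each $W_j$ is defined by some $\theta_j\in\lang^k$. So $\phi$ is equivalent to $\theta_1\wedge\neg(\theta_2\wedge\neg(\cdots\theta_r))$, which proves (b).

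Now suppose that $t_0,\dots,t_r$ is an alternating $k$-chain. Let $P$ be the ladder $0<\dots<r$ with all weights equal to $k$. The map $j\mapsto t_j$ is monotone. Given $\Gamma_k$ sets $A_1\supseteq\dots\supseteq A_r$ in a space $K$, let $h(x)$ be the number of indices $j$ with $x\in A_j$. For $m<k$, the preorder $\preceq_m$ relates all points of $P$. The set $\{x:j\preceq_kh(x)\}$ is $A_j$, or $K$ if $j=0$. So $h$ is admissible.

Lemma~\ref{switch} gives a continuous $f:K\to U$ such that $f(x)\in\ev{\neg\phi}$ iff $h(x)$ is odd. Hence $\ev{\neg\phi}$ is $D_r(\Gamma_k)$-hard. If (a) held, the complement of every $D_r(\Gamma_k)$ set would be in $D_r(\Gamma_k)$, contrary to (P2).
\end{proof}

The case $k=r=1$ identifies the statements whose content can be stored in a belief base. A formula is equivalent in $U$ to a set of formulas of $\lang^0$ iff it is equivalent to one built from $\lang^0$ by $\wedge$, $\vee$ and the $\Ip i$.

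\paragraph{The gap}

The \emph{rank} of $\phi$ in $U$ is the least $k\geq0$ such that $\phi$ is equivalent in $U$ to a Boolean combination of formulas of level $k$. It is at most the depth of $\phi$. The next theorem answers the question of the introduction.

\begin{theorem}\label{gap}
Let $U$ be a maximal context, $\phi\in\lang$ and $k\geq0$. The following are equivalent:
\begin{itemize}
\item[(a)] $\phi$ has rank at most $k$;
\item[(b)] $\ev\phi$ is a Boolean combination of $\Gamma_k$ sets;
\item[(c)] both $\ev\phi$ and $\ev{\neg\phi}$ are in $\Gamma_{k+1}$.
\end{itemize}
If they fail, one of $\ev\phi$ and $\ev{\neg\phi}$ is $\Gamma_{k+1}$-hard. In particular, $\ev\phi$ is Borel iff it is a Boolean combination of $F_\sigma$ sets iff $\phi$ has rank at most $2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{upper} and (P1), (a) implies (b) and (b) implies (c).

Assume (c). By Theorem~\ref{main} with $r=1$, applied to $\phi$ and to $\neg\phi$, any two types related by $\leq_{k+1}$ agree on $\phi$. By Lemma~\ref{types}(b), $\phi$ is therefore constant on each equivalence class of the preorder $\leq_k$. Each class is the difference of two sets that are upward closed under $\leq_k$. So (a) follows from Lemma~\ref{types}(a).

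If (c) fails, the hardness claim is part of Theorem~\ref{main}. The last statement is the case $k=2$, since Borel sets and their complements are analytic.
\end{proof}

\paragraph{Strictness}

With trivial common ground, every level is needed. Fix any sequence of agents $i_0,i_1,\dots$, and put
\[
\chi_0=p,\qquad\chi_{k+1}=\neg\I{i_k}\chi_k .
\]

\begin{proposition}\label{strict}
In $\Full_\top$ and in $\Con_\top$, the event $\ev{\chi_k}$ is $\Gamma_k$-complete, and $\chi_k$ has rank $k$.
\end{proposition}
\begin{proof}
The formula $\chi_k$ is equivalent to one of level $k$, which gives the upper bounds. We prove hardness by induction. For $k=0$, note that every state $(\emptyset,\dots,\emptyset,V)$ is its own alternative and so belongs to $U$.

Let $A\subseteq K$ be in $\Gamma_{k+1}$, and take $Y$ and $Q$ from (P3). By induction, there is a continuous $f':K\times2^\omega\to U$ with $f'^{-1}(\ev{\chi_k})=Q$. Apply Lemma~\ref{realize} with $\Phi$ the set of subformulas of $\top$, so that $\ell^i=\emptyset$, and with
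\[
G_1=\dots=G_n=\{(x,f'(x,y)):(x,y)\in Y\}.
\]
The resulting state $f(x)$ satisfies $\chi_{k+1}$ iff some $(x,y)$ lies in $Y\setminus Q$, that is, iff $x\in A$. For $k\geq1$, hardness and (P2) show that $\ev{\neg\chi_k}\notin\Gamma_k$. By Theorem~\ref{gap}, the rank of $\chi_k$ is then not below $k$.
\end{proof}

\begin{example}
In $\Con_\top$, the formula $\I1\neg\I2\neg\I1p$ has rank $3$. Its event is not Borel, so it has no countable paraphrase in terms of facts and explicit beliefs. Its conjunction with $\E1\E2\E1p$ has rank $0$, since in $\LDA$ the latter formula implies the former. Rank thus cannot be read off the syntax.
\end{example}

\section{Decidability and complexity}\label{sec:dec}

Condition (c) of Theorem~\ref{main} concerns a finite set, but the size of $T_d$ can be nonelementary in $d$. Ladders let us search for a chain without constructing its members.

\begin{theorem}\label{complexity}
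Given $\phi$, $\gamma$ and $k,r\geq1$, it is decidable whether $\ev\phi\in D_r(\Gamma_k)$, both in $\Full_\gamma$ and in $\Con_\gamma$. The rank of $\phi$ is computable. For fixed $k$ and $r$, the membership problem is:
\begin{itemize}
\item PSPACE-complete for $\Con_\top$, for $\Full_\top$, and for $\Full_\gamma$ with $\gamma$ part of the input;
\item in EXPTIME for $\Con_\gamma$ with $\gamma$ part of the input.
\end{itemize}
The same bounds hold for deciding whether $\phi$ has rank at most a fixed $k\geq0$, and so for deciding whether $\ev\phi$ is Borel.
\end{theorem}
\begin{proof}
Let $\Phi$ and $d$ be as in Section~\ref{sec:equiv}. By Theorems~\ref{main} and~\ref{gap}, the upper bounds only require us to decide whether an alternating chain exists.

\emph{Labels.} We first need to test whether a set $\ell\subseteq\Phi$ belongs to $T_0$. For $\Full_\gamma$, it suffices to check that $\ell$ contains $\gamma$ and respects the Boolean connectives. For $\Con_\top$, the test is an instance of $\LDA$ satisfiability by Proposition~\ref{lda}, and so is in PSPACE.

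For $\Con_\gamma$, the set $T_0$ is the largest set $X$ of labels of states in $\Full_\gamma$ such that, for all $\ell\in X$ and all $i$, some member of $X$ includes $\ell^i$. Indeed, $T_0$ has this property, and for any such $X$ the states $(\ell^1,\dots,\ell^n,\ell\cap\Atm)$ with $\ell\in X$ form a serial set whose set of labels is $X$. So $T_0$ can be computed by elimination in exponential time.

\emph{Tasks.} A \emph{task} consists of a number $c\leq d$, a ladder $P$, and sets $X_a$ ($a\in P$) of subformulas of $\phi$ or $\gamma$, or their negations, all of depth at most $c$. A \emph{solution} is a monotone $t:P\to T_c$ with $t(a)\models X_a$ for all $a$. An alternating $k$-chain of length $r$ is a solution of a task with $c=d$, whose ladder has $r$ steps of weight $k$.

To solve a task, guess $\ell\in T_0$ and, for each $a$, a set $H_a$ of subformulas $\I i\theta$ of $\phi$ of depth at most $c$. Check that $X_a$ is true when members of $\Phi$ are evaluated by $\ell$ and formulas $\I i\theta$ by membership in $H_a$. If $c=0$, this completes the test.

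If $c>0$, define the \emph{demands} of agent $i$ at $e\in P$ to be the formulas $\neg\theta$ such that $\I i\theta$ is a subformula of $\phi$ of depth at most $c$ that is not in $H_e$. When $U=\Con_\gamma$, the formula $\gamma$ is a further demand. For every $i$, every $e$ and every demand $\psi$, we require a solution of the subtask with number $c-1$, ladder $P^e$ and sets
\[
X'_{(g,a)}=\ell^i\cup\{\theta:\I i\theta\in H_a\},
\]
where $\psi$ is added to $X'_{(k,e)}$.

\emph{Correctness.} The case $c=0$ is clear, so let $c>0$. Suppose that $t$ is a solution, and read $\ell$ and the $H_a$ off $t$. Every demand of $i$ at $e$ is satisfied by some $u\in t(e)[i]$. Lemma~\ref{descend} then supplies a solution of its subtask.

Conversely, suppose that a guess passes the check, and choose a solution for each of its subtasks. Let $S_i(a)$ consist of all values $t'(g,a)$, where $t'$ is a chosen solution for agent $i$ and $(g,a)$ is in its domain. Put $t(a)=(\ell,S_1(a),\dots,S_n(a))$. By (T), $t(a)\in T_c$. By the choice of the sets $X'$ and the demands, $t(a)$ satisfies a subformula $\I i\theta$ of depth at most $c$ iff it belongs to $H_a$. Hence $t(a)\models X_a$.

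We show by induction on $m$ that $a\preceq_mb$ implies $t(a)\leq_mt(b)$. For $m=0$, the labels agree. For $m\geq1$, we have $b\preceq_{m-1}a$, so $t(b)\leq_{m-1}t(a)$. Given $t'(g,a)\in S_i(a)$, Lemma~\ref{comb}(a) and the monotonicity of $t'$ give $t'(g,a)\leq_mt'(g',b)\in S_i(b)$ for some $g'$. This is the forth condition, so $t$ is a solution.

\emph{Resources.} The recursion has depth at most $d$, and the initial ladder has width at most $r$. By Lemma~\ref{comb}(b), every ladder encountered has at most $(r+d+1)^k$ points. For fixed $k$ and $r$, we can therefore try all guesses and subtasks depth first in polynomial space, apart from the tests for $T_0$. This gives the upper bounds.

\emph{Hardness.} Let $U$ be $\Con_\top$ or $\Full_\top$. Nonemptiness of $\ev\psi$ is PSPACE-hard. For $\Con_\top$ this follows from Proposition~\ref{lda}. For $\Full_\top$ it follows from \cite{Ladner}, because the formulas without $\E i$ that are valid in $\Full_\top$ are those of multimodal K \cite[Theorem~14]{Lorini19}. Given $\psi$, choose an atom $q\neq p$ that does not occur in it, and put
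\[
\phi=\Ip1(q\wedge\psi)\wedge\Ip1(\neg q\wedge\chi_{k+1}).
\]
If $\ev\psi$ is empty, so is $\ev\phi$. Suppose it is not. Changing the value of $q$ in a state preserves membership in $U$ and the truth of formulas without $q$. So some $B^*\in U$ satisfies $q\wedge\psi$. For $B\in U$, let $B^-$ be $B$ with $q$ made false. Apply Lemma~\ref{realize} as in Proposition~\ref{strict}, now with $K=U$ and $G_i(B)=\{B^*,B^-\}$. We obtain a continuous $f$ with $f^{-1}(\ev\phi)=\ev{\chi_{k+1}}$.

Thus $\ev\phi$ is either empty or not a Boolean combination of $\Gamma_k$ sets, according to whether $\ev\psi$ is empty. This proves all the lower bounds.
\end{proof}

\section{Relationship with probability and arithmetic}\label{sec:prob}

We draw two consequences for the use of maximal contexts as models.

\paragraph{Probability}

A \emph{prior} is a Borel probability measure on $U$. It is determined by the probabilities of the formulas of $\lang^0$. A formula has a probability under a prior if its event is measurable for the completion of that prior. It has a probability under every prior iff its event is \emph{universally measurable}.

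\begin{theorem}\label{measure}
Let $U$ be a maximal context. If $\phi$ has rank at most $3$, then $\ev\phi$ is universally measurable. If $\phi$ has rank $j+2$ with $j\geq2$, then $\ev\phi$ is universally measurable iff every $\Sig j$ set of reals is Lebesgue measurable.
\end{theorem}
\begin{proof}
Universally measurable sets form a $\sigma$-algebra, are preserved by continuous preimages, and include the analytic sets \cite[21.10]{Kechris}. With Theorem~\ref{gap}, this gives the first claim.

By the isomorphism theorem for measures \cite[17.41]{Kechris}, all $\Sig j$ sets of reals are Lebesgue measurable iff all $\Sig j$ subsets of $2^\omega$ are universally measurable. If $\phi$ has rank $j+2$, Theorem~\ref{gap} shows that $\ev\phi$ is a Boolean combination of $\Sig j$ sets, and that it or its complement is $\Sig j$-hard. These two facts give the two directions.
\end{proof}

Four classical results now apply. Under $V=L$ there is a nonmeasurable $\Sig2$ set, while under Martin's axiom with $\neg$CH all $\Sig2$ sets are measurable. Each of these hypotheses is consistent with ZFC if ZFC is consistent (see \cite{Jech}). Measurability of all projective sets is consistent relative to an inaccessible cardinal \cite{Solovay}. Measurability of all $\Sig3$ sets implies that $\aleph_1$ is inaccessible in $L$ \cite{Shelah}.

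\begin{corollary}\label{zfc}
Assume that ZFC is consistent, and fix a maximal context. Let $M(\phi)$ be the statement that $\phi$ has a probability under every prior. Then ZFC proves $M(\phi)$ iff $\phi$ has rank at most $3$. For rank $4$, $M(\phi)$ is independent of ZFC. For rank at least $5$, $\mathrm{ZFC}+M(\phi)$ is equiconsistent with ZFC plus an inaccessible cardinal.
\end{corollary}
\begin{proof}
The algorithm of Theorem~\ref{complexity} is provably correct in ZFC. So, for each $\phi$, ZFC proves the true value of its rank. Apply Theorem~\ref{measure} and the results just quoted.
\end{proof}

For example, in $\Con_\top$ the independence holds for $\I2\neg\I1\neg\I2\neg\I1p$.

\paragraph{Arithmetic}

The complexity we have found is visible at a single state that can be given by a program.

\begin{theorem}\label{arith}
Let $U$ be $\Con_\top$ or $\Full_\top$. There is a state $B=(B_1,\emptyset,\dots,\emptyset)\in U$, with $B_1$ decidable, such that $\{\phi:(B,U)\models\phi\}$ is many-one equivalent to true second-order arithmetic.
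\end{theorem}
\begin{proof}
States can be coded by sets of numbers, and $\Con_\top$ is the union of all countable serial sets. So, for any computable $B$, the truth conditions translate $\phi$ effectively into a sentence of second-order arithmetic.

For the converse, we first check that Proposition~\ref{strict} is effective. Replace $\Gamma_1,\Gamma_2,\Gamma_{j+2}$ by the lightface classes $\Pi^0_1,\Sigma^0_2,\Sigma^1_j$ on finite powers of $2^\omega$. The witnesses given for (P3) turn an index of $A$ into a $\Pi^0_1$ index of $Y$ and an index of $Q$. By compactness, the image of a $\Pi^0_1$ set under a total computable map between Cantor spaces is $\Pi^0_1$, uniformly in the indices. So, if $f'$ is computable, the rectangles used in Lemma~\ref{realize} can be enumerated effectively. Since the $\beta_m$ have increasing length, $f$ is computable too. By induction, an index of a set in the lightface version of $\Gamma_k$ yields an index of a computable reduction to $\ev{\chi_k}$.

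Enumerate the sentences of second-order arithmetic as $\sigma_0,\sigma_1,\dots$. Putting $\sigma_m$ in normal form gives some $j$ and a $\Sigma^1_j$ index of a set that is $2^\omega$ if $\sigma_m$ is true and empty otherwise. Evaluate the corresponding reduction at $0^\omega$. We obtain, uniformly in $m$, a number $k_m\geq1$ and a computable state $B^m\in U$ that satisfies $\chi_{k_m}$ iff $\sigma_m$ is true.

Take a computable list of distinct atoms $q_m$, and replace the valuation of $B^m$ by $\{q_m\}$. This affects neither membership in $U$ nor the truth of $\chi_{k_m}$. Let
\[
B_1=\{q_m\to\lambda: m\in\mathbb N,\ \lambda\text{ is a basic formula or its negation, and }B^m\models\lambda\}.
\]
This set is decidable. Every $B^m$ satisfies $B_1$, so $B\in U$, by \eqref{absorb} when $U=\Con_\top$. Moreover, $B^m$ is the only member of $\R1(B)$ that satisfies $q_m$. Hence $(B,U)\models\I1(q_m\to\chi_{k_m})$ iff $\sigma_m$ is true.
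\end{proof}

\section{Related work}\label{sec:rel}

The semantics is due to Lorini \cite{Lorini18}. In \cite{Lorini19} he determines the validities of the universal context, compares it with inductively constructed belief structures, and proves that model checking is PSPACE-hard. De Lima, Lorini and Schwarzentruber \cite{LLS} prove PSPACE-completeness of model checking when each agent has a finite vocabulary. As far as we know, the descriptive complexity of events has not been studied in this line of work. The redundant formulas in Lemma~\ref{realize} play the part of the fresh atoms in \cite[Theorem~2]{Lorini18}.

The closest analogue of Theorem~\ref{main} is in first-order logic. Keisler \cite{Keisler} showed that infinitary formulas cannot reduce the number of quantifier alternations of a finitary formula. Andrews, Gonzalez, Lempp, Rossegger and Zhu \cite{AGLRZ}, extending work of Wadge, show that the countable models of a theory form a $\boldsymbol\Pi^0_k$ set iff the theory is $\forall_k$-axiomatizable. Our overall plan follows that tradition: undefinability yields a pair of related structures, and switching between them yields hardness (see also Ash and Knight \cite{AK}). There all the sets are Borel, and each alternation costs one Borel level. Here each alternation beyond level $2$ costs a projective level, and the switching is done with ladders instead of priority arguments.

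The use of alternating chains for difference hierarchies is classical. The case $k=3$ of Proposition~\ref{strict} is a form of Hurewicz's theorem that the compact sets of rationals form a complete coanalytic set (see \cite{Kechris}). In automata theory, Niwi\'nski and Walukiewicz \cite{NW} proved a decidable gap between low Borel and non-Borel deterministic tree languages, and Hummel and Skrzypczak \cite{HS} found sets hard for every projective level in the logic MSO$+$U. Set-theoretic hypotheses also arise for probabilistic belief hierarchies \cite{Zoble}.

Nested simulations and their modal characterization come from \cite{GV}. Aceto, Achilleos, Chalki and Ing\'olfsd\'ottir \cite{AACI} prove that, for $k\geq3$, it is PSPACE-complete to decide whether a formula of the $k$-nested simulation logic is characteristic for a process. Theorem~\ref{complexity} concerns a different problem, namely whether an arbitrary formula can be expressed at a given level. Van Benthem, ten Cate and Yang \cite{BCY} obtain PSPACE bounds for several preservation properties of modal formulas, and a general PSPACE-hardness theorem for semantic properties. Our lower bound is in the same spirit.

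\section{Conclusion}

In a maximal context, implicit belief reduces to countable combinations of facts and explicit beliefs exactly up to rank $2$. Beyond that point, modal alternation corresponds to quantification over the reals, and the place of any formula in the resulting hierarchy can be computed.

Our lower bounds use the presence of infinite belief bases in the context. They do not apply to arbitrary contexts: in a countable one, for instance, every event is $F_\sigma$. They show what is at stake when one lets the context contain everything that the common ground allows.

Three directions remain open. The first is to adapt the classification to truthful or introspective agents, for whom Lemma~\ref{realize} must be modified. The second is to add common belief and to see whether the gap survives. The third is to refine the finite difference levels to a full description of the events up to continuous reducibility.

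\begin{thebibliography}{99}

\bibitem{AACI} L.~Aceto, A.~Achilleos, A.~Chalki and A.~Ing\'olfsd\'ottir. The complexity of deciding characteristic formulae modulo nested simulation (extended abstract). arXiv:2509.14089, 2025.

\bibitem{AI} L.~Aceto and A.~Ing\'olfsd\'ottir. Characteristic formulae for relations with nested fixed points. arXiv:1202.3497, 2012.

\bibitem{AGLRZ} U.~Andrews, D.~Gonzalez, S.~Lempp, D.~Rossegger and H.~Zhu. The Borel complexity of the class of models of first-order theories. arXiv:2402.10029, 2024.

\bibitem{AK} C.~J. Ash and J.~F. Knight. Pairs of recursive structures. \emph{Annals of Pure and Applied Logic}, 46, 1990.

\bibitem{BCY} J.~van Benthem, B.~ten Cate and X.~Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.

\bibitem{GV} J.~F. Groote and F.~Vaandrager. Structured operational semantics and bisimulation as a congruence. \emph{Information and Computation}, 100, 1992.

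\bibitem{HS} S.~Hummel and M.~Skrzypczak. The topological complexity of MSO$+$U and related automata models. \emph{Fundamenta Informaticae}, 119, 2012.

\bibitem{Jech} T.~Jech. \emph{Set Theory}. Third edition, Springer, 2003.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Keisler} H.~J. Keisler. Finite approximations of infinitely long formulas. In \emph{The Theory of Models}, North-Holland, 1965.

\bibitem{Ladner} R.~E. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing}, 6, 1977.

\bibitem{Levesque} H.~J. Levesque. A logic of implicit and explicit belief. In \emph{Proceedings of AAAI}, 1984.

\bibitem{LLS} T.~de Lima, E.~Lorini and F.~Schwarzentruber. Base-based model checking for multi-agent only believing (long version). arXiv:2307.14893, 2023.

\bibitem{Lorini18} E.~Lorini. Rethinking epistemic logic with belief bases. arXiv:1812.07079, 2018. Extended version in \emph{Artificial Intelligence}, 282, 2020. Numbering refers to the arXiv text.

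\bibitem{Lorini19} E.~Lorini. Exploiting belief bases for building rich epistemic structures. In \emph{Proceedings of TARK}, 2019. arXiv:1907.09114.

\bibitem{NW} D.~Niwi\'nski and I.~Walukiewicz. A gap property of deterministic tree languages. \emph{Theoretical Computer Science}, 303, 2003.

\bibitem{Shelah} S.~Shelah. Can you take Solovay's inaccessible away? \emph{Israel Journal of Mathematics}, 48, 1984.

\bibitem{Solovay} R.~M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Annals of Mathematics}, 92, 1970.

\bibitem{Zoble} S.~Zoble. Hierarchies of beliefs and measurable uniformizations. arXiv:2512.01862, 2025.

\end{thebibliography}

\end{document}
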